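\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\fwd}{\mathcal{M}_{X \rightarrow Y}}
\newcommand{\rev}{\mathcal{M}_{Y \rightarrow X}}

\begin{document}

\title{\huge{Ordinal--Exponential Family Edge Identification: Mixtures, Convexity and a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Observations of two variables reveal which is the cause only if the two candidate models share no joint distribution. Mishra, Wang, Johnson, and Mitra showed that this is so for an ordered logit node joined to a one-parameter exponential family node, for three types of sufficient statistic and, in the discrete case, for generic parameters. Their argument combines asymptotics of posterior ratios, analytic continuation, and a null-set argument. This paper proves their theorem in one paragraph. If the two joint densities agreed, summing over the ordinal variable would make a strictly convex function equal to one at three points. The proof treats discrete and continuous nodes together, and it covers every parameter value, every sufficient statistic, and binary ordinal nodes. A variant of similar length recovers the bivariate theorem of Mishra and Mitra, in which the root distribution is unrestricted.
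\end{abstract}

\section{Introduction}

Conditional independence determines a causal directed acyclic graph (DAG) only up to Markov equivalence, so it cannot separate $X \rightarrow Y$ from $Y \rightarrow X$ \cite{peters2017}. Restrictions on the conditional distributions can. Examples include linear models with non-Gaussian noise \cite{shimizu2006} or equal noise variances \cite{peters2014}, Poisson DAGs \cite{park2015}, and ordinal DAGs \cite{ni2022}.

We are concerned with an edge whose endpoints have different types. Shaska \emph{et al.} \cite{shaska2025} oriented an ordinal--Poisson edge for generic parameters by an analyticity argument. Mishra, Wang, Johnson, and Mitra \cite[Thm.~1]{source} replaced the Poisson node by an exponential family node with sufficient statistic $y$, $\log y$, or $y^k$. Theirs is the theorem we reprove. The closest other work is that of Mishra and Mitra \cite{companion}, who remove both the genericity and the restriction on the statistic, allow any positive root distribution, and give converses and a multivariate extension.

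The proof in \cite{source} compares the conditional laws of the ordinal variable $X$. We compare the marginal laws of the exponential family variable $Y$. This marginal is a mixture of members of the family when $X$ is the cause, and a single member when $Y$ is the cause. The ingredients are old. The ratio of a mixture density to a member density is convex in the sufficient statistic, which is the fact behind Shaked's two-crossings theorem \cite{shaked1980}. The contrast between a mixture and a single member has been used to orient a binary--Gaussian pair \cite{janzing2009} and, through overdispersion, Poisson DAGs \cite{park2015}. Our observation is that this convexity, together with the monotonicity of one category probability, proves the whole theorem of \cite{source}.

This paper makes two contributions.
\begin{enumerate}
\item We prove \cite[Thm.~1]{source}, under weaker hypotheses and with no exceptional parameters, using nothing beyond Rolle's theorem (Theorem~\ref{thm:main}).
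\item We show that the same device, applied to a product of two odds, gives the bivariate identifiability theorem of \cite{companion} (Theorem~\ref{thm:free}).
\end{enumerate}

\section{Background}
\label{sec:bg}

We recall the two-node case of the structured statistical model of \cite{source}.

\subsection{Ordinal Nodes}
The variable $X$ takes values in $\mathcal{X} = \{1,\dots,s\}$. As a root, it has arbitrary probabilities $\pi_1,\dots,\pi_s$. As a child of $Y$, it follows the ordered logit model \cite{mccullagh1980},
\begin{equation}
q(x \mid y) = \sigma(\gamma_x - wy) - \sigma(\gamma_{x-1} - wy),
\label{eq:logit}
\end{equation}
with $\sigma(z) = 1/(1+e^{-z})$, edge weight $w \neq 0$, and cutpoints $-\infty = \gamma_0 < \gamma_1 < \dots < \gamma_s = +\infty$. These probabilities are positive and sum to one. The first of them, $q(1 \mid y) = \sigma(\gamma_1 - wy)$, is strictly monotone in $y$.

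\subsection{Exponential-Family Nodes}
The variable $Y$ takes values in $\mathcal{Y} \subseteq \mathbb{R}$. Densities refer to counting measure if $Y$ is discrete and to Lebesgue measure if $Y$ is continuous. The family is
\begin{equation}
p_\eta(y) = H(y)\, e^{\eta T(y) - a(\eta)}, \qquad \eta \in \Omega \subseteq \mathbb{R},
\label{eq:family}
\end{equation}
where $H > 0$ on $\mathcal{Y}$, the sufficient statistic is $T : \mathcal{Y} \to \mathbb{R}$, and $a$ is the log-partition function. As a root, $Y$ has density $p_\eta$ for some $\eta \in \Omega$. As a child, it has density $p_{\eta_x}$ given $X = x$. In \cite{source}, $\eta_x = g(w'x)$ for a strictly monotone link $g$ and a weight $w' \neq 0$. We allow any $\eta_1,\dots,\eta_s \in \Omega$.

\section{Identifiability}
\label{sec:id}

The two orientations of the edge give the joint densities
\begin{align}
\fwd : \quad p(x,y) &= \pi_x\, p_{\eta_x}(y), \label{eq:forward}\\
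\rev : \quad p(x,y) &= p_\eta(y)\, q(x \mid y). \label{eq:reverse}
\end{align}
The models are \emph{distributionally identifiable} if no choice of parameters makes these two laws equal. We need only the following.

\begin{assumption}
\label{asm}
(i) $s \geq 2$; (ii) $\mathcal{Y}$ has at least three points.
\end{assumption}

This is weaker than Assumption~1 of \cite{source}, which also asks that $s \geq 3$, that a continuous support be unbounded above, and that $T$ be $y$, $\log y$, or $y^k$.

If two laws on $\mathcal{X} \times \mathcal{Y}$ are equal, then there are distinct $y_1,y_2,y_3 \in \mathcal{Y}$ at which their densities agree for every $x$. Indeed, they agree for all $y$ outside a null set, which is empty in the discrete case and leaves infinitely many points in the continuous case. We call $y_1,y_2,y_3$ \emph{points of agreement}.

\begin{lem}
\label{lem}
Let $F(t) = \sum_k b_k e^{c_k t}$ be a finite sum with $b_k \geq 0$ and $c_k \in \mathbb{R}$. If $F$ takes the same value at three distinct real points, then $b_k c_k = 0$ for every $k$.
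\end{lem}
\begin{proof}
By Rolle's theorem, applied twice, $F''(t) = \sum_k b_k c_k^2 e^{c_k t}$ vanishes at some $t$. Its terms are nonnegative, so each of them is zero.
\end{proof}

\begin{thm}
\label{thm:main}
Under Assumption~\ref{asm}, no law belongs to both $\fwd$ and $\rev$. Thus the edge is distributionally identifiable at every parameter value, whether $Y$ is discrete or continuous.
\end{thm}
\begin{proof}
Suppose that \eqref{eq:forward} and \eqref{eq:reverse} define the same law. Take points of agreement $y_1,y_2,y_3$ and put $t_j = T(y_j)$. Dividing both densities by $p_\eta(y_j)$ gives
\begin{equation}
b_x e^{c_x t_j} = q(x \mid y_j), \qquad x \in \mathcal{X},\ j = 1,2,3,
\label{eq:key}
\end{equation}
where $b_x = \pi_x e^{a(\eta) - a(\eta_x)} \geq 0$ and $c_x = \eta_x - \eta$. For $x = 1$ the right side is $\sigma(\gamma_1 - wy_j)$, which takes three distinct values. Hence $t_1,t_2,t_3$ are distinct and $b_1 c_1 \neq 0$. Summing \eqref{eq:key} over $x$ gives
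\[
\sum_{x=1}^{s} b_x e^{c_x t_j} = 1, \qquad j = 1,2,3,
\]
so $b_1 c_1 = 0$ by Lemma~\ref{lem}, a contradiction.
\end{proof}

This completes the proof of \cite[Thm.~1]{source}.

The argument used the fact that a root $Y$ belongs to the family \eqref{eq:family}, as the model of \cite{source} prescribes. When $s \geq 3$ this can be dropped. The resulting statement is due to Mishra and Mitra \cite{companion}. As in \cite{source}, we cancel the marginal of $Y$ by taking ratios. We choose two ratios whose product is constant.

\begin{thm}
\label{thm:free}
If $s \geq 3$, then Theorem~\ref{thm:main} still holds when $p_\eta$ in \eqref{eq:reverse} is replaced by an arbitrary positive density on $\mathcal{Y}$.
\end{thm}
\begin{proof}
Suppose that the laws are equal, and take $y_j$ and $t_j$ as before. The reverse density is positive, so $\beta_x := \pi_x e^{-a(\eta_x)} > 0$ for all $x$. Given $Y = y_j$, compute the odds against $X = 1$ and against $X = s$ in both models. Since $\sigma(z)/(1-\sigma(z)) = e^z$,
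\begin{align}
\sum_{u > 1} \frac{\beta_u}{\beta_1}\, e^{(\eta_u - \eta_1) t_j} &= e^{wy_j - \gamma_1}, \label{eq:first}\\
\sum_{v < s} \frac{\beta_v}{\beta_s}\, e^{(\eta_v - \eta_s) t_j} &= e^{\gamma_{s-1} - wy_j}. \label{eq:last}
\end{align}
The right side of \eqref{eq:first} takes three distinct values, so the $t_j$ are distinct and the $\eta_x$ are not all equal. The product of \eqref{eq:first} and \eqref{eq:last} is
\[
\sum_{u > 1} \sum_{v < s} \frac{\beta_u \beta_v}{\beta_1 \beta_s}\, e^{(\eta_u + \eta_v - \eta_1 - \eta_s) t_j} = e^{\gamma_{s-1} - \gamma_1}.
\]
By Lemma~\ref{lem}, $\eta_u + \eta_v = \eta_1 + \eta_s$ whenever $u > 1$ and $v < s$. Taking $v = 1$ gives $\eta_2 = \dots = \eta_s$. Taking $(u,v) = (s,2)$, which is allowed because $s \geq 3$, gives $\eta_2 = \eta_1$. So the $\eta_x$ are all equal, a contradiction.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with earlier proofs}
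The proof in \cite{source} passes through three lemmas. It writes the posterior ratios as rational functions of $e^{wy}$ and finds their behavior at both ends in three boundary cases. It then continues an identity analytically and compares growth rates according to the form of $T$. Discrete supports need a separate argument about the zero set of an analytic function, which is where the exceptional parameters enter. The proof of Theorem~\ref{thm:main} has none of these steps. It reads the single identity \eqref{eq:key} twice, once at $x = 1$ and once summed over $x$.

The only property of $q$ used there is that $y \mapsto q(1 \mid y)$ is injective. Theorem~\ref{thm:main} therefore holds, with the same proof, for the probit link and for every other strictly increasing cumulative link.

That property cannot suffice when the root distribution is free, as in \cite{companion}. If $T(y) = y$, all $\pi_x > 0$, and $\eta_x$ is strictly monotone in $x$, then the forward model itself has
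\begin{equation}
p(1 \mid y) = \Big( \sum_{x=1}^{s} \frac{\beta_x}{\beta_1}\, e^{(\eta_x - \eta_1) y} \Big)^{-1},
\label{eq:posterior}
\end{equation}
which is strictly monotone in $y$. Any route to the theorem of \cite{source} through that of \cite{companion} must therefore use finer structure of the ordered logit, which Theorem~\ref{thm:main} avoids. This comparison rests on the model and results stated in \cite{companion}. We have not examined the proofs there, and we claim no priority for the argument given for Theorem~\ref{thm:free}.

\subsection{The remaining hypotheses}
General converses are given in \cite{companion}. Two examples suffice to show that the counts in our hypotheses cannot be lowered.

First, let $\mathcal{Y} = \{0,1\}$, $T(y) = y$, and $s = 3$, and take
\[
p(\cdot,0) = \tfrac{1}{20}(2,1,1), \qquad p(\cdot,1) = \tfrac{1}{20}(4,4,8).
\]
The odds of $Y = 1$ given $X = x$ are $2^x$, so this is a forward Bernoulli model with $\eta_x = x \log 2$. It is also the reverse model with $\eta = \log 4$, $\gamma_1 = 0$, and $\gamma_2 = w = \log 3$. Both theorems thus fail with two support points.

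Second, for $s = 2$, \eqref{eq:posterior} is an ordered logit with $w = \eta_2 - \eta_1$ and $\gamma_1 = \log(\beta_1/\beta_2)$, so Theorem~\ref{thm:free} fails with two categories. There is no conflict with Theorem~\ref{thm:main}: the marginal of $Y$ in this example is a two-component mixture that lies outside the family \eqref{eq:family}.

\section{Conclusions}
\label{sec:conc}
The identifiability theorem of \cite{source} follows from the fact that a nonconstant positive sum of exponentials takes no value three times. Applied to the marginal of $Y$, this fact proves the theorem for all parameters, all sufficient statistics, and all $s \geq 2$. Applied to the product of the odds against the two extreme categories, it also handles an unrestricted root distribution when $s \geq 3$.

\end{document}
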